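# Exact Equilibria for Causal Inference from Competing Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several experimenters bid for the same subjects, the rank at which a treatment is shown determines how much can be learned about its effect. Stoica, Nastl and Hardt (2024) model this as a game among $k$ administrators with budgets at least $B$. They show that equilibria for a tractable objective, the expected sample value, are approximate equilibria for estimation error, with relative error $O(k/\sqrt B)$ plus an additive term. We show that both errors are zero once $B$ exceeds a threshold independent of $k$, provided that effects decay with rank and budgets do not exceed the number of subjects. Above a second such threshold, the two games have the same pure equilibria. We identify these equilibria, which proves a conjecture of Stoica et al. for decaying effects. For arbitrary position effects and budgets, we improve the relative error to the optimal order $k/B$ and remove the additive term.

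## 1 Introduction

Experiments on online platforms often share their subjects. An advertiser who tests a campaign has to bid for impressions against other advertisers, and the outcome decides where on the page her ad appears. An ad in a low position has a weaker effect, so each such impression says less about the quality of the campaign.

Stoica, Nastl and Hardt (2024) quantify this loss. They show that the optimal squared error is, up to constants, the truncated reciprocal of the *sample value*, a count of impressions discounted by rank. Ranks are random, so the advertiser faces the expected reciprocal of a sum over all subjects. The expected sample value is much easier to optimize, because it separates across subjects. This raises a question:

> *How much precision does an advertiser give up by bidding for sample value?*

The main theorem of Stoica et al. bounds what she gives up at equilibrium. The bound tends to zero when budgets grow faster than the square of the number of competitors. We show that, under natural conditions, she gives up nothing.

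### 1.1 Our contribution

Consider $k$ administrators with budgets between $B$ and the number $n$ of subjects, and suppose that effects decay with rank. Let $p$ be the activation probability of a unit bid, which Stoica et al. treat as a constant.

Our main result is that every equilibrium for sample value is an *exact* equilibrium for estimation error when $B\ge K/p$. When $B\ge K/p^2$, the converse holds too. The constant $K$ does not depend on $k$, $n$, $p$ or the position effects, and neither power of $p$ can be improved in general.

To prove this for every equilibrium, we determine all of them. In the sample value game they are exactly the allocations in which administrators spend their budgets in unit bids and load the subjects evenly. Stoica et al. conjectured this and treated the case $k=2$.

Finally, we drop the conditions on position effects and budgets. Under the hypotheses of the original theorem, we obtain relative error $O(k/B)$ with no additive term. A matching example shows that exactness can fail when effects do not decay with rank.

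### 1.2 Related work

The model, both objectives and the candidate equilibria are due to Stoica et al. (2024). Their Theorem 2.2 gives an $(\epsilon,\eta)$-approximate equilibrium with $\epsilon=O(k/\sqrt B)$ and $\eta=O(\exp(-B/k^2))$ when bids are bounded. We know of no later improvement. We borrow two of their ideas: comparing the objectives through Jensen's inequality, and analyzing deviations that move or merge bids.

Their allocation rule extends the budget allocation game of Maehara et al. (2015), which has a single rank and is a potential game. Lin et al. (2019) study estimands and designs for advertisers who experiment in parallel.

Moving one unit at a time is a standard technique for integer-splittable congestion games (Tran-Thanh et al., 2011; Harks et al., 2014). Costs in those games add across resources, whereas estimation error does not. The comparison of risk-averse and risk-neutral equilibria in routing (Nikolova and Stier-Moses, 2015) is close in spirit, but concerns social cost.

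Approximations to inverse moments of sums are well known (Garcia and Palacios, 2001; Sung, 2010). Lemma 3.1 is a routine estimate of this kind and suffices for the $O(k/B)$ bound. Exactness needs the comparisons of rank distributions in Section 4.

## 2 Games and objectives

There are $k$ administrators (admins) and $n$ subject slots. Admin $a$ has an integer budget $B^{(a)}\ge1$. She places nonnegative integer bids $\mathbf x_a(t)$ on the slots $t\in[n]$, with sum at most $B^{(a)}$. We write $B=\min_aB^{(a)}$ and call $L_t=\sum_a\mathbf x_a(t)$ the *load* of slot $t$. Rank $r$ multiplies the treatment effect by $\alpha_r$, where $\alpha_1=1$ and $\alpha_r\in(0,1)$ for $r>1$.

**Allocation rule.** We use Algorithm 1 of Stoica et al. Fix $p\in(0,1]$, and put $\bar p=1-p$ and $u_x=1-\bar p^{\,x}$, with $0^0=1$. Each slot is allocated independently, in $k$ rounds. In round $r$, the admins without a rank are placed in a fresh uniformly random order. Each in turn succeeds with probability $u_x$, where $x$ is her bid, and the first to succeed receives rank $r$. If nobody succeeds, the rank stays vacant.

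The appendix of Stoica et al. uses a product formula that agrees with this algorithm at rank 1, but not always at lower ranks. We analyze the algorithm itself and rely on none of their lemmas.

### 2.1 Objective design

The *value* of a slot to an admin is $w_r=\alpha_r^2$ if she receives rank $r$, and $0$ if she receives no rank. Her sample value $S_a$ is the sum of these values. For a constant $c>0$, let $\ell(s)=\min(c/s,1)$, with $\ell(0)=1$. The sample value game $\mathcal G_{\rm SV}$ and the estimation error game $\mathcal G_{\rm MSE}$ have utilities
$$f_a^{\rm SV}(\mathbf x)=\mathbb E S_a,\qquad f_a^{\rm MSE}(\mathbf x)=-\mathbb E\,\ell(S_a).$$
Stoica et al. normalize $c=1$. We allow every $c$. All unspecified constants in our results depend only on $c$.

**Nash equilibrium.** All equilibria in this paper are pure. An allocation $\mathbf x$ is an $(\epsilon,\eta)$-approximate equilibrium of $\mathcal G_{\rm MSE}$ if, for every admin $a$ and every deviation $\mathbf x_a'$,
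$$f_a^{\rm MSE}(\mathbf x)\ge(1+\epsilon)f_a^{\rm MSE}(\mathbf x_a',\mathbf x_{-a})-\eta .$$

### 2.2 Main results

**Assumption 2.1.** The discount factors satisfy $1=\alpha_1>\alpha_2\ge\dots\ge\alpha_k>0$, and $B^{(a)}\le n$ for all $a$.

The first condition formalizes the decay with rank that motivates the model. The second is also assumed in the proof of the original theorem.

Call an allocation *balanced* if all bids are $0$ or $1$, all budgets are spent, and any two loads differ by at most one. Dealing out the budgets cyclically over the slots produces such an allocation.

**Theorem 2.2.** *Under Assumption 2.1, the Nash equilibria of $\mathcal G_{\rm SV}$ are exactly the balanced allocations.*

This proves Conjecture 4.2 of Stoica et al. for decaying effects. Our main result transfers these equilibria to the estimation error game.

**Theorem 2.3.** *There is a constant $K=K(c)$ such that the following hold under Assumption 2.1.*

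*(i) If $B\ge K/p$, every Nash equilibrium of $\mathcal G_{\rm SV}$ is an exact Nash equilibrium of $\mathcal G_{\rm MSE}$. For $c=1$, the condition $B\ge122/p$ suffices. No lower bound on $B$ is needed if $c\ge1+\sqrt2$, or if $\lfloor\sum_aB^{(a)}/n\rfloor\ge(1+1/c)^2/p$.*

*(ii) If $B\ge K/p^2$, the two games have the same Nash equilibria.*

The first threshold has the optimal order in $p$ for every $c<1/2$, and the second for every $c$.

**Proposition 2.4.** *Each of the following occurs in an instance with $k=2$ that satisfies Assumption 2.1.*

*(i) For any $c<1/2$ and any $B,p$ with $\bar p^{\,B}>c/(1-c)$, a balanced allocation is not an equilibrium of $\mathcal G_{\rm MSE}$.*

*(ii) For any $c$, any sufficiently small $p$ and some $B\ge1/(50p^2)$, an equilibrium of $\mathcal G_{\rm MSE}$ is not balanced.*

Without Assumption 2.1, we determine the optimal approximation rate.

**Theorem 2.5.** *(i) For arbitrary discount factors and budgets, every Nash equilibrium of $\mathcal G_{\rm SV}$ is an $(\epsilon,0)$-approximate equilibrium of $\mathcal G_{\rm MSE}$ with*
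$$\epsilon=O\!\left(\frac{k}{p\min(B,n)}\right).$$

*(ii) There is a constant $K$ such that, for all $k\ge4$ and $B\ge Kk$, some instance with $p=1$ and $n=2B$ requires $\epsilon\ge k/(320B)$ in (i). This holds even if bids are capped at one.*

We do not assume a cap on bids. Theorems 2.2, 2.3 and 2.5(i) remain true under any cap $C\ge1$: a cap only removes deviations, and the deviations we use to constrain equilibria respect it. Under a cap, a budget that can be spent is at most $Cn$. So for constant $p$ and $C$, the setting of the original theorem, Theorem 2.5(i) gives $\epsilon=O(k/B)$ and $\eta=0$.

*Proof sketch for Theorem 2.3.* Suppose an admin moves the last unit of a bid $x\ge2$ to a new slot with one more opponent. In its old place, that unit was discounted by a factor $\bar p^{\,x-1}$ or smaller. The extra opponent discounts it by no more than a factor $1-p/2$. Both bounds hold for the probability of reaching each rank or better.

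The move therefore helps unless her marginal utility falls quickly. If slots are uncrowded, her sample value is large and her marginal utility is flat enough. If they are crowded, one more opponent hardly matters. This dichotomy removes the dependence on $k$. For the converse, we show that the highest bidder on a most loaded slot gains by splitting any bid larger than one.

All proofs are in the Appendix.

## 3 An analysis of the error minimization objective

In this section, a *sum* is a finite sum of independent random variables with values in $[0,1]$.

**Lemma 3.1.** *Let $S$ be a sum with mean $\mu$.*

*(a) We have $\frac{c}{\mu+c}\le\mathbb E\ell(S)\le\frac{2c+8}{\mu}$. Consequently, if $S'$ is a sum with $\mathbb E\ell(S)\le\mathbb E\ell(S')$, then $\mu+c\ge\frac{c}{2c+8}\,\mathbb ES'$.*

*(b) For $\mu\ge1$, we have $\mathbb E\ell(S)=c/\mu+c\operatorname{Var}(S)/\mu^3+O(\mu^{-5/2})$.*

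Exactness requires control of marginal utility. Suppose an admin changes her bids on one or two slots, and let $R$ be her sample value from the other slots. In $\mathcal G_{\rm MSE}$, her utility from receiving value $s$ on the changed slots is
$$\psi(s)=-\mathbb E\ell(R+s)=\psi(0)+\int_0^s\gamma(\theta)\,d\theta,$$
where
$$\gamma(\theta)=\mathbb Eg(R+\theta),\qquad g(v)=cv^{-2}\,\mathbb 1\{v>c\}.$$
In $\mathcal G_{\rm SV}$ we use the same notation with $\psi(s)=\mathbb ER+s$ and $\gamma\equiv1$.

**Lemma 3.2.** *Let $\kappa_c=(c/(c+1))^2$. There is a constant $A$ such that, for every sum $R$ and all $\theta,z\in[0,1]$:*

*(a) $\gamma(\theta+z)\ge\kappa_c\,\gamma(\theta)$;*

*(b) $\gamma(\theta+z)\ge\exp\!\big(-\frac{Az}{1+\mathbb ER}\big)\,\gamma(\theta)$;*

*(c) $\gamma(\theta+z)\ge\gamma(\theta)/2$ if $c=1$ and $\mathbb ER\ge12$.*

## 4 Rank distributions and bid splitting

Consider one admin on one slot. Let $y$ list her opponents' positive bids, and let $|y|$ be their total. Let $F_r(x;y)$ be the probability that a bid $x$ receives one of the ranks $1,\dots,r$. This is defined for any number of opponents, even more than $k-1$. Write $\mathbf 1_m$ for $m$ unit bids, and put $P_r(m)=F_r(1;\mathbf 1_m)$.

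Set $w_{k+1}=0$. Under Assumption 2.1, the value $X$ of the slot satisfies $\mathbb P(X>\theta)=F_r(x;y)$ for $\theta\in[w_{r+1},w_r)$. Hence
$$\mathbb E\psi(X)=\psi(0)+\sum_{r=1}^k\Gamma_rF_r(x;y),\qquad\Gamma_r=\int_{w_{r+1}}^{w_r}\gamma(\theta)\,d\theta\ge0.\tag{1}$$

We first bound the contribution of the last unit of a bid.

**Lemma 4.1.** *The probability $F_r(x;y)$ is nondecreasing in $x$. For $x\ge2$, the increment $\Delta_r=F_r(x;y)-F_r(x-1;y)$ satisfies:*

*(a) $\Delta_r\le F_r(1;y)\,\min\{\bar p^{\,x-1},\,1-F_r(x-1;y)\}$;*

*(b) $\Delta_r\le\bar p^{\,(x-1)/2}F_r(x;y)/x$.*

Next we compare sets of opponents. For a given total, unit opponents are the worst for a unit bidder. Per unit of budget, the highest bidder does no better than she would if the whole load consisted of unit bids.

**Lemma 4.2.** *For every rank $r$:*

*(a) If $|y|\le m$, then $F_r(1;y)\ge P_r(m)$. For $r=1$, the inequality is strict unless $y=\mathbf 1_m$.*

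*(b) $P_r(m+1)\ge\max\{1-\frac p2,\frac{m+1}{m+2}\}\,P_r(m)$.*

*(c) If $x\ge1$ is at least every entry of $y$, and $L=x+|y|$, then $F_r(x;y)\le xP_r(L-1)$.*

Splitting a bid need not give a stochastically larger sample. Two units on an uncontested slot miss rank 1 with probability $\bar p^{\,2}$. One unit there and one against a unit opponent both miss with the larger probability $\bar p(\bar p+p^2/2)$. The next lemma says when splitting helps nevertheless.

**Lemma 4.3.** *Under Assumption 2.1, let $X^+$ and $X$ be the values of bids $x\ge2$ and $x-1$ against $\mathbf 1_m$. Let $Y$ be the independent value of a unit bid against $\mathbf 1_{m'}$, where $m'\le m+1$. Suppose that $\kappa\in(0,1]$ and $\gamma(\theta+z)\ge\kappa\gamma(\theta)$ for all $\theta,z\in[0,1]$. Then $\mathbb E\psi(X+Y)\ge\mathbb E\psi(X^+)$ under any one of the conditions*
$$m'\le m,\qquad\kappa(x-1)\ge\tfrac12,\qquad\kappa p(m+1)\ge1.$$

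## 5 Discussion and future directions

Balanced allocations do not depend on $p$, $c$ or the discount factors. An admin with a sufficient budget can therefore follow an exact equilibrium for estimation error without knowing the position effects, as long as they decay with rank.

Two ranges remain open. For $c=1$, we do not know whether exactness holds for budgets below $122/p$ in uncrowded markets. For decaying effects and budgets above $n$, we prove only the bound of Theorem 2.5(i). It would also be interesting to let $p$ vary across admins, since Lemma 4.2 uses the symmetry among unit bidders.

## A Appendix

### A.1 Proofs for Section 2 results

These proofs use the lemmas of Sections 3 and 4, which are proved independently in A.2 and A.3. We also use three standard facts about a sum $S$ with mean $\mu$. The last two are the Chernoff and Markov bounds:
$$\operatorname{Var}(S)\le\mu,\qquad\mathbb P(S<\mu/2)\le e^{-\mu/8},\qquad\mathbb P(S>2\mu)\le\tfrac12.\tag{2}$$

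**Proof of Theorems 2.2 and 2.3.** Both theorems follow from two properties.

- **Property 1.** Every balanced allocation is an equilibrium of $\mathcal G_{\rm SV}$. Under any of the conditions in Theorem 2.3(i), it is also an equilibrium of $\mathcal G_{\rm MSE}$.
- **Property 2.** Every equilibrium of $\mathcal G_{\rm SV}$ is balanced. If $B\ge K/p^2$, so is every equilibrium of $\mathcal G_{\rm MSE}$.

**Proof of Property 1.** Let $\mathbf x$ be balanced. All loads lie in $\{L,L+1\}$, where $L=\lfloor\sum_aB^{(a)}/n\rfloor$. Fix an admin $a$. Let $T$ be the set of slots she bids on, and let $m_t$ be the number of her opponents on slot $t$. Then
$$L-1\le m_t\le L\quad(t\in T),\qquad m_t\ge L\quad(t\notin T).$$

By (1) and Lemma 4.1, some best response spends her whole budget. Among these, choose one that bids on as many slots of $T$ as possible. If it bids on all of $T$, it equals $\mathbf x_a$ and we are done.

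Otherwise it misses some $t'\in T$. By our choice, moving a unit to $t'$ must strictly lower her utility whenever the unit comes from outside $T$ or from a bid of at least two.

For $t\notin T$ we have $m_{t'}\le m_t$. Moving a unit from such a slot does not lower her utility, by Lemma 4.2(a) for a unit bid and by Lemma 4.3 for a larger one. So all $|T|$ units lie in $T\setminus\{t'\}$. Her largest bid $x$, placed on a slot $t$, is then at least two. Also $m_{t'}\le L\le m_t+1$. We obtain a contradiction by applying Lemma 4.3 to the move from $t$ to $t'$.

In $\mathcal G_{\rm SV}$ the lemma applies with $\kappa=1$. In $\mathcal G_{\rm MSE}$ it applies with $\kappa=\kappa_c$, by Lemma 3.2(a), unless
$$\kappa_c(x-1)<\tfrac12\qquad\text{and}\qquad pL<1/\kappa_c.\tag{3}$$
This settles the cases $c\ge1+\sqrt2$ and $L\ge(1+1/c)^2/p$.

Assume (3). All her bids are at most $d=\lceil1/(2\kappa_c)\rceil$, so she bids on at least $B/d-1$ slots other than $t$. Each has at most $L$ unit opponents. Rank 1 goes to a uniformly random successful bidder, so on each of these slots she wins it with probability at least
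$$P_1(L)=p\,\mathbb E\frac1{1+\mathrm{Bin}(L,p)}\ge\frac p{1+pL}.$$
Her value $R$ from these slots therefore satisfies
$$\mathbb ER\ge\frac{pB/d-1}{1+1/\kappa_c}.$$
If $pB$ exceeds a large enough constant, Lemma 3.2(b) allows $\kappa=1/2$, and Lemma 4.3 applies. For $c=1$ we have $\kappa_c=1/4$ and $d=2$. Then $pB\ge122$ gives $\mathbb ER\ge12$, and Lemma 3.2(c) allows $\kappa=1/2$.

**Proof of Property 2.** Let $\mathbf x$ be an equilibrium of the game in question, and take $K>c$.

Each move below changes at most one slot on which the moving admin currently bids. For such moves, $\Gamma_1>0$ in (1). This is clear in $\mathcal G_{\rm SV}$. In $\mathcal G_{\rm MSE}$, unit bids on $B>c$ slots give expected loss below one, so at equilibrium every admin bids on more than $c$ slots. Hence $\mathbb P(R>c-1)>0$, and $\gamma$ is positive just below $1$.

*Step 1: budgets are spent.* An admin with unspent budget has a slot on which she does not bid, since $B^{(a)}\le n$. By (1), bidding there strictly helps.

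*Step 2: slots with only unit bids.* Suppose that slot $t'$ has only unit bids and $L_{t'}>L_t$. More admins bid on $t'$ than on $t$, so one of them bids on $t'$ and not on $t$. Apply Lemma 4.2(a) with $m=L_{t'}-1$. Moving her unit to $t$ strictly helps unless $t$ carries exactly $L_{t'}-1$ bids, all equal to one.

This has two consequences. If no bid exceeds one, then $\mathbf x$ is balanced. If some bid exceeds one, then some slot of maximum load carries a bid exceeding one. It remains to exclude the second case.

*Step 3: splitting a highest bid.* Let $t$ be such a slot, with load $L$. Let $a$ be a highest bidder on $t$, with bid $x\ge2$. Since $B^{(a)}\le n$, there is a slot $t'$ on which she does not bid. Let her move one unit from $t$ to $t'$. Denote her old value on $t$ by $X^+$, and her new values on $t$ and $t'$ by $X$ and $Y$. Put
$$Q=\sum_r\Gamma_rP_r(L-1)>0.$$
By (1), Lemma 4.1(b) and Lemma 4.2(c), removing the unit costs
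$$\mathbb E\psi(X^+)-\mathbb E\psi(X)\le\bar p^{\,(x-1)/2}Q.\tag{4}$$

Every slot has load at most $L$. By Lemma 4.2(a) and (b), her opponents $y$ on any slot therefore satisfy
$$F_r(1;y)\ge(1-p/2)\,P_r(L-1).\tag{5}$$
Set $\kappa=1$ in $\mathcal G_{\rm SV}$, and $\kappa=\exp(-A\,\mathbb EX/(1+\mathbb ER))$ in $\mathcal G_{\rm MSE}$. Lemma 3.2(b) and Jensen's inequality give $\mathbb E\gamma(\theta+X)\ge\kappa\gamma(\theta)$. As $X$ and $Y$ are independent, adding the unit gains
$$\mathbb E\psi(X+Y)-\mathbb E\psi(X)=\int_0^1\mathbb E\gamma(\theta+X)\,\mathbb P(Y>\theta)\,d\theta\ge\kappa(1-p/2)Q.\tag{6}$$
Moreover,
$$\frac{\bar p^{\,(x-1)/2}}{1-p/2}=\bar p^{\,(x-2)/2}\sqrt{1-\frac{p^2}{(2-p)^2}}\le e^{-p(x-2)/2-p^2/8}\le e^{-p^2x/16}.$$
By (4) and (6), the move strictly helps whenever $\kappa>e^{-p^2x/16}$. This finishes the proof for $\mathcal G_{\rm SV}$.

For $\mathcal G_{\rm MSE}$, let $v=\sum_r(w_r-w_{r+1})P_r(L-1)$. Lemma 4.2(c) gives $\mathbb EX\le\mathbb EX^+\le xv$. By (5), unit bids on any $B$ slots would give her expected sample value at least $Bv/2$. Her equilibrium loss is no larger than the loss of that strategy. Using $\mathbb ES_a\le1+\mathbb ER$ and Lemma 3.1(a), we get
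$$(1+c)(1+\mathbb ER)\ge\mathbb ES_a+c\ge\frac{c\,Bv}{4c+16}.$$
Thus $\kappa\ge e^{-A'x/B}$, where $A'=A(1+c)(4c+16)/c$. The move strictly helps once $B>16A'/p^2$. ∎

**Proof of Proposition 2.4.** We first take $\alpha_2=0$. In (i) we find a strictly profitable deviation, and in (ii) a strict equilibrium. The games are finite, so both conclusions persist for small $\alpha_2>0$.

Slot values are now Bernoulli variables. A bid $j$ against a bid $y$ wins with probability $\beta u_j$, where $\beta=1-u_y/2$. Fix two slots, and define
$$D_i=\psi(i)-\psi(i-1)\quad(i=1,2),\qquad\rho=1-D_2/D_1.$$
In both examples we will have $0<\rho<1$. If the two slots are won with probabilities $\pi$ and $\pi'$, the utility is
$$\psi(0)+\frac{D_1}{\rho}\big[1-(1-\rho\pi)(1-\rho\pi')\big].$$
The $j$-th unit on a slot multiplies the product by $1-\rho I_j(\beta)$, where
$$I_j(\beta)=\frac{\beta p\,\bar p^{\,j-1}}{1-\rho\beta+\rho\beta\,\bar p^{\,j-1}}.$$
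For $0<p<1$, this index strictly decreases in $j$. Moving a unit between the two slots strictly helps exactly when its index increases.

(i) Take $n=B+1$ and budgets $B+1$ and $B$. In a balanced allocation, admin 1 has one uncontested slot and $B$ contested slots. Let her move a unit from a contested slot to the uncontested one. Since $\mathbb P(R=0)\ge\bar p^{\,B-1}$,
$$D_1\ge(1-c)\bar p^{\,B-1},\qquad0<D_2\le c/2.$$
The hypothesis gives $1>\rho>(1+p)/2\ge1/(2-p)$. The index changes from $p(1-p/2)$ to $p\bar p/(1-\rho p)$, and this is an increase exactly when $\rho>1/(2-p)$.

(ii) Let $n$ and both budgets equal the largest even integer $B\le1/(40p^2)$. Each admin owns half of the slots and bids two on each of them. We show that this strategy is her unique best response when $p$ is small.

Its expected sample value is at least $pB/2$, which tends to infinity as $p\to0$. Take any best response and any two slots. By Lemma 3.1(a), $\mu=\mathbb ER$ tends to infinity, uniformly over these choices. Also $\mu\le pB$. For integers $s\ge c$,
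$$\ell(s)-\ell(s+1)=\frac c{s(s+1)},\qquad\ell(s)-2\ell(s+1)+\ell(s+2)=\frac{2c}{s(s+1)(s+2)}.$$
Both differences lie in $[-1,1]$ for all $s$. By (2),
$$D_1\le\frac{4c}{\mu^2}+e^{-\mu/8},\qquad D_1-D_2\ge\frac{2c\,(1/2-e^{-\mu/8})}{(2\mu+2)^3}-e^{-\mu/8},\qquad D_2>0.$$
For small $p$ it follows that $1>\rho\ge1/(40\mu)\ge p$. In particular, every additional unit strictly helps, so the best response spends the whole budget.

Suppose it differs from the prescribed strategy. Then it bids less than two on an owned slot, where an added unit has index at least $I_2(1)$. It also has a bid of at least three on an owned slot, or a positive bid on an unowned slot. In the first case, the last unit of that bid has index at most $I_3(1)<I_2(1)$. In the second case, for $p<1/2$, it has index at most
$$p(\bar p+p^2/2)<p\bar p(1+p^2)\le I_2(1).$$
Moving this unit strictly helps, a contradiction. ∎

**Proof of Theorem 2.5.** (i) Let $\mu$ be an admin's expected sample value at equilibrium. A unit bid wins rank 1 with probability at least $p/k$, because she comes first in the order with probability $1/k$. As she is best responding, $\mu\ge p\min(B,n)/k$.

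Every deviation has mean at most $\mu$, and so has loss at least $c/(\mu+c)$ by Lemma 3.1(a). If $\mu\ge1$, her equilibrium loss is at most $(c/\mu)(1+O(1/\mu))$, by Lemma 3.1(b) and (2). If $\mu<1$, it is at most one. In both cases the ratio of the two losses is at most $1+O(1/\mu)$.

(ii) Put $h=\lfloor k/2\rfloor$ and $v=(2h-1)/h^2$, so that $1/h\le v\le2/h$ and $v<1$. Take
$$w_1=1,\qquad w_2=\dots=w_h=1/h,\qquad w_{h+1}=\dots=w_k=v.$$
Since $p=1$, each of $j$ bidders on a slot receives a uniform rank in $[j]$. Her expected value is $v$ for every $j\ge h$.

Divide the $2B$ slots into a left half and a right half. Admin 1 has budget $B$ and places unit bids on the left half. Admins $2,\dots,h$ have budget $2B$ and place unit bids everywhere. The others have budget $B$ and place unit bids on the right half. Wherever an admin chooses to bid, she is one of at least $h$ bidders. Every positive bid thus earns $v$ in expectation, and the allocation is an equilibrium of $\mathcal G_{\rm SV}$.

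Admin 1 has mean $\mu=Bv\in[2B/k,\,5B/k]$. Her variance per slot is $(1-1/h)^3/h\ge v/16$. Moving all her bids to the right half preserves the mean and multiplies the variance by $h/k\le1/2$. Her total variance falls by at least $\mu/32$.

By Lemma 3.1(b), her loss falls by at least $c/(32\mu^2)-O(\mu^{-5/2})$, and her new loss is $(c/\mu)(1+O(1/\mu))$. For large $K$, the ratio of the old loss to the new one exceeds $1+1/(64\mu)\ge1+k/(320B)$. ∎

For $k\ge5$, this last equilibrium is unbalanced. So the decay condition cannot be dropped from Theorem 2.2 either.

### A.2 Proofs for Section 3 results

**Proof of Lemma 3.1.** (a) The lower bound follows from $\ell(s)\ge c/(s+c)$ and Jensen's inequality. For the upper bound, (2) gives
$$\mathbb E\ell(S)\le2c/\mu+e^{-\mu/8}\le(2c+8)/\mu.$$

(b) We may assume $\mu>2c$, since the claim is trivial for bounded $\mu$. Let $\xi=S-\mu$ and consider
$$\ell(S)-c\Big(\frac1\mu-\frac\xi{\mu^2}+\frac{\xi^2}{\mu^3}\Big).$$
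On the event $S\ge\mu/2$, this equals $-c\xi^3/(\mu^3S)$, which has absolute value at most $2c|\xi|^3/\mu^4$. Independence gives $\mathbb E\xi^4\le\mu+3\mu^2$, so $\mathbb E|\xi|^3=O(\mu^{3/2})$. On the complementary event the expression is $O(1)$, and that event has probability at most $e^{-\mu/8}$. Taking expectations proves the claim. ∎

**Proof of Lemma 3.2.** Let $V=R+\theta$. This is a sum, with mean $\nu\ge\mathbb ER$. For $v>c$ we have $g(v+z)=g(v)(1+z/v)^{-2}$, and for $v\le c$ we have $g(v)=0$. This proves (a).

(b) We may assume $\gamma(\theta)>0$. Use $(1+z/v)^{-2}\ge e^{-2z/v}$, and apply Jensen's inequality under the law of $V$ weighted by $g$. This gives
$$\gamma(\theta+z)\ge\gamma(\theta)\,e^{-2zJ},\qquad J=\frac{\mathbb E[g(V)/V;\,V>c]}{\mathbb Eg(V)}.$$
We always have $J\le1/c$. If $\nu>\max(2c,12)$, then (2) gives $\mathbb P(\nu/2\le V\le2\nu)\ge1/4$, so $\mathbb Eg(V)\ge c/(16\nu^2)$. Splitting the numerator at $V=\nu/2$ yields
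$$J\le\frac2\nu+\frac{16\nu^2e^{-\nu/8}}{c^3}.$$
Together, the two bounds give $J=O(1/(1+\nu))$.

(c) We claim that for $c=1$ and all $v\ge0$,
$$2g(v+z)-g(v)\ge\frac1{2(v+1)^2}-5e^{-v}.$$
For $v\le1$, the left side is nonnegative and the right side is negative. For $v>1$, the left side is at least $2(v+1)^{-2}-v^{-2}$, and there are two cases.

- If $v\ge9/2$, then $v^{-2}\le\frac32(v+1)^{-2}$.
- If $1<v\le9/2$, then $v^{-2}\le5e^{-v}$, because the convex function $e^v/v^2$ is below $5$ at both endpoints.

This proves the claim. For $s\in[0,1]$ we have $e^{-s}\le1-5s/8$, so independence gives $\mathbb Ee^{-V}\le e^{-5\nu/8}$. With Jensen's inequality,
$$2\gamma(\theta+z)-\gamma(\theta)\ge\frac1{2(\nu+1)^2}-5e^{-5\nu/8}.$$
The right side is positive for $\nu\ge12$. Indeed, $e^{7.5}>1690=10\cdot13^2$, and $e^{5\nu/8}/(\nu+1)^2$ is increasing on this range. ∎

### A.3 Proofs for Section 4 results

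**Notation.** We use the standard representation of a random order by arrival times. In each round, every admin draws an independent uniform time in $[0,1]$ and an independent activation coin. The earliest remaining admin with a successful coin wins the round.

Run this process with the opponents alone. Let $W_i$ be the winning time in round $i$, with $W_i=1$ if the round is vacant. Call round $i$ *open* if our admin's time in that round is below $W_i$. Let $N_r$ be the number of open rounds among the first $r$.

Until she wins, her presence does not affect the opponents. She therefore wins in the first open round in which her coin succeeds. This gives
$$1-F_r(x;y)=\mathbb E\prod_{i\le r}(1-u_xW_i)=\mathbb EZ^x,\qquad Z=\bar p^{\,N_r}.\tag{7}$$
The law of $Z$ does not depend on $x$. Given the set $\mathcal R$ of opponents remaining at the start of round $i$,
$$\mathbb P(W_i>s\mid\mathcal R)=\prod_{b\in\mathcal R}(1-u_{y_b}s),\qquad0\le s<1.\tag{8}$$

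**Proof of Lemma 4.1.** Monotonicity is immediate from (7), which also gives $\Delta_r=\mathbb E[Z^{x-1}(1-Z)]$. Note that $Z\le\bar p$ whenever $Z\ne1$. Hence $\Delta_r\le\bar p^{\,x-1}\,\mathbb E(1-Z)$.

An increasing and a decreasing function of $Z$ have nonpositive covariance, so also $\Delta_r\le\mathbb EZ^{x-1}\cdot\mathbb E(1-Z)$. These two bounds are (a).

For (b), the AM–GM inequality gives
$$1-Z^x=(1-Z)\sum_{j=0}^{x-1}Z^j\ge x(1-Z)Z^{(x-1)/2}.$$
Thus $Z^{x-1}(1-Z)\le\bar p^{\,(x-1)/2}(1-Z^x)/x$. Take expectations. ∎

**Proof of Lemma 4.2.** (a) For $j\ge1$, the convex function $(1-ps)^j$ agrees with $1-u_js$ at $s=0$ and $s=1$. Hence
$$1-u_js\ge(1-ps)^j\quad\text{on }[0,1],$$
with strict inequality on $(0,1)$ if $j\ge2$. Integrating (8) proves the claim for $r=1$, including strictness.

For general $r$, we couple the opponent processes for $y$ and $\mathbf 1_m$. Let $h$ and $h'$ be their remaining total bids, and let $W_i$ and $W_i'$ be their winning times. We maintain $h\le h'$, which holds at the start.

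When $h\le h'$, the inequality above and (8) let us couple the next round so that $W_i\ge W_i'$. The winners are then drawn from their conditional laws. If $h<h'$, the invariant persists because $h'$ falls by at most one. If $h=h'$, the nested events $\{W_i'=1\}\subseteq\{W_i=1\}$ both have probability $\bar p^{\,h}$, so they coincide almost surely. In that case $h$ falls whenever $h'$ does.

Thus $W_i\ge W_i'$ in all rounds, and (7) proves (a).

(b) Let $M_r(h)$ be the expected number of filled ranks among the first $r$ when there are $h$ unit bidders in total. By symmetry,
$$M_r(h)=hP_r(h-1)\qquad(h\ge1).$$
After $j$ ranks have been filled, the next round is filled with probability $u_{h-j}$, which is nondecreasing in $h$. The counts for $h$ and $h+1$ move in steps of at most one, so they can be coupled to keep the first from passing the second. Hence $M_r(h)$ is nondecreasing in $h$. This gives the factor $(m+1)/(m+2)$.

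For the factor $1-p/2$, run the processes with $m$ and $m+1$ unit opponents on shared times and coins. The remaining set of the larger process always consists of that of the smaller process and at most one extra opponent. Indeed, if the extra opponent wins a round, the winner of the smaller process, if any, becomes the new extra opponent. Otherwise the two processes have the same outcome in that round.

Condition on our admin winning in round $i$ against the smaller set, on all earlier rounds, and on $W_i$. Her time in round $i$ is then uniform on $[0,W_i]$. The extra opponent succeeds before her with probability at most $pW_i/2\le p/2$. If this does not happen, she wins by round $i$ against the larger set too. Summing over $i\le r$ proves (b).

(c) Let $\pi$ be her probability of winning the first round, and let $\pi_b$ be that of opponent $b$. These probabilities add up to $u_L$. We first show that
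$$\pi\le xu_L/L.\tag{9}$$

Fix an opponent $b$. The function $H(s)=\prod_{j\ne b}(1-u_{y_j}s)$ is nonincreasing, so $\bar s=\int_0^1sH\big/\int_0^1H\le1/2$. Since $u_x\ge u_{y_b}$,
$$\frac\pi{\pi_b}=\frac{u_x(1-u_{y_b}\bar s)}{u_{y_b}(1-u_x\bar s)}\le\frac{u_x/(2-u_x)}{u_{y_b}/(2-u_{y_b})}\le\frac x{y_b}.$$
For the last step, write $\bar p=e^{-\lambda}$. Then $u_j/(2-u_j)=\tanh(\lambda j/2)$, which is concave in $j\ge0$ and vanishes at zero. For $p=1$ the step is immediate. Summing $y_b\pi\le x\pi_b$ over $b$ gives (9).

We now prove $F_r(x;y)\le xM_r(L)/L$ by induction on $r$, for all admissible $(x,y)$ at once. The case $r=0$ is trivial.

If opponent $b$ wins the first round, our admin is still a highest bidder, and the remaining load lies between $L-x$ and $L-1$. Let $\phi\le1$ be the maximum over $b$ of her conditional probability of then winning within the next $r-1$ rounds. Put $\phi=0$ if there are no opponents. The induction hypothesis and the monotonicity of $M_{r-1}$ give
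$$(L-x)\phi\le xM_{r-1}(L-1).$$
Conditioning on the first round and using (9), we obtain
$$\begin{aligned}F_r(x;y)&\le\pi+(u_L-\pi)\phi+(1-u_L)\frac xLM_{r-1}(L)\\&\le u_L\Big(\frac xL+\frac{L-x}L\,\phi\Big)+(1-u_L)\frac xLM_{r-1}(L)\\&\le\frac xL\Big[u_L\big(1+M_{r-1}(L-1)\big)+(1-u_L)M_{r-1}(L)\Big]=\frac xLM_r(L).\end{aligned}$$
The last expression equals $xP_r(L-1)$. ∎

**Proof of Lemma 4.3.** The hypothesis on $\gamma$ gives
$$\psi(X+Y)-\psi(\max(X,Y))=\int_0^{\min(X,Y)}\gamma\big(\theta+\max(X,Y)\big)\,d\theta\ge\kappa\int_0^{\min(X,Y)}\gamma(\theta)\,d\theta.$$
Therefore $\mathbb E\psi(X+Y)-\mathbb E\psi(X^+)$ is at least
$$\int_0^1\gamma(\theta)\Big[\mathbb P(\max(X,Y)>\theta)+\kappa\,\mathbb P(\min(X,Y)>\theta)-\mathbb P(X^+>\theta)\Big]d\theta.$$

We show that the bracket is nonnegative. Take $\theta\in[w_{r+1},w_r)$ and put $G=1-F_r(x-1;\mathbf 1_m)$. By independence, the bracket equals
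$$P_r(m')\big(\kappa+(1-\kappa)G\big)-\Delta_r.$$
The weighted AM–GM inequality gives $\kappa+(1-\kappa)G\ge G^{1-\kappa}$. Lemma 4.1(a) gives
$$\Delta_r\le P_r(m)\min\{\bar p^{\,x-1},G\}\le P_r(m)\,\bar p^{\,\kappa(x-1)}G^{1-\kappa}.$$
It therefore suffices to show that $P_r(m')\ge\bar p^{\,\kappa(x-1)}P_r(m)$.

For $m'\le m$, this follows from Lemma 4.2(a). For $m'=m+1$, it follows from Lemma 4.2(b) under either of the remaining conditions:

- If $\kappa(x-1)\ge1/2$, then $\bar p^{\,\kappa(x-1)}\le\sqrt{1-p}\le1-p/2$.
- If $\kappa p(m+1)\ge1$, then $\bar p^{\,\kappa(x-1)}\le e^{-\kappa p}\le\frac1{1+\kappa p}\le\frac{m+1}{m+2}$. ∎
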